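# THE LERAY–SCHAUDER PRINCIPLE FOR NONEXPANSIVE NONSELF-MAPPINGS CAN FAIL IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

We answer Kirk's question on the Leray–Schauder condition in the negative. For some uniformly smooth norms on $\ell^2$, arbitrarily close to the Hilbert norm, a nonexpansive mapping of the unit ball into the space satisfies this condition and has no fixed point. For some uniformly convex and uniformly smooth norms, the condition does not yield even weak convergence of Browder's approximants. We also characterize the uniformly smooth spaces in which bounded sequences of approximants converge on all closed, possibly nonconvex, domains. In these spaces, which include $L^p$ for $1<p<\infty$, an explicit retraction-free iteration converges strongly on bounded closed domains under the Leray–Schauder condition.

## 1. Preliminaries

Throughout, $B$ is a real Banach space and $\langle x,\varphi\rangle=\varphi(x)$ for $x\in B$, $\varphi\in B^*$. If $B$ is uniformly smooth, then the normalized duality mapping $J$ is the gradient of $\frac12\|\cdot\|^2$ and is uniformly continuous on bounded sets. Consequently,

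$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle,\tag{1.1}$$

$$\|x+\tau y\|^2=\|x\|^2+2\tau\langle y,Jx\rangle+o(\tau)\quad(\tau\to0),\tag{1.2}$$

where (1.2) is uniform for bounded $x$ and $y$.

The following facts are standard (see [8, 10]). A norm is uniformly smooth if and only if its dual is uniformly convex, and finite $\ell^2$-sums preserve both properties. The sum of a uniformly convex norm and a continuous seminorm is uniformly convex. The sum of two equivalent uniformly smooth norms is uniformly smooth. A uniformly smooth space is reflexive, and its nonempty bounded closed convex subsets have the fixed point property for nonexpansive self-mappings.

Let $G\subset B$ be closed and let $A:G\to B$ be nonexpansive, that is, $\|Ax-Ay\|\le\|x-y\|$ on $G$.

*Definition 1.1.* Given $u\in B$ and $0<t<1$, the *approximant* $x_t$ is the solution in $G$, if there is one, of

$$x_t=(1-t)u+tAx_t.\tag{1.3}$$

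Subtracting two such equations shows that $x_t$ is unique and that

$$(1-t)\|x_t-x_s\|\le|t-s|\,\|Ax_s-u\|.\tag{1.4}$$

*Definition 1.2.* The mapping $A$ satisfies the *Leray–Schauder condition* at $u\in\operatorname{int}G$ if

$$Ax-u\ne\mu(x-u)\quad\forall x\in\partial G,\ \forall\mu>1.\tag{1.5}$$

The two notions are linked by a classical continuation argument (cf. [9]).

**PROPOSITION 1.3.** *Let $G$ be bounded and $u\in\operatorname{int}G$. Then (1.5) holds if and only if $x_t$ exists and lies in $\operatorname{int}G$ for all $t\in(0,1)$.*

*Proof.* Assume (1.5) and put $x_0=u$. Consider the set of $t\in[0,1)$ for which $x_t$ exists in $\operatorname{int}G$. It is open by the contraction principle, applied on a small ball about $x_t$. It is closed in $[0,1)$ by (1.4) and (1.5). The converse follows from the uniqueness of $x_t$. □

The methods of Alber, Reich, and Yao [1] for nonself-mappings presuppose a fixed point and a nonexpansive retraction onto $G$. For strong convergence in the nonexpansive case, [1, Remark 4.10] points to approximants. However, in dimension at least three, only Hilbert spaces admit nonexpansive retractions onto all closed convex sets [19]. Proposition 1.3 supplies approximants without any retraction, and this leads to two questions.

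The first is whether a fixed point exists. For bounded convex $G$, condition (1.5) gives one in uniformly convex spaces, by Browder's demiclosedness principle [3]. Kirk [12] obtained one in any Banach space when the bounded convex set $G$ has the fixed point property and, in addition,

$$\inf\{\|x-Ax\|:x\in\partial G,\ Ax\notin G\}>0.$$

He asked whether (1.5) and the fixed point property alone suffice; see Morales [14], where an affirmative answer is asserted.

The second is whether $x_t$ converges as $t\to1$. For self-mappings of bounded closed convex sets, it converges strongly in Hilbert spaces [2] and in all uniformly smooth spaces [20]. The Banach space extensions to nonself-mappings in [11, 15, 21, 22] use inwardness conditions or retractions. In Hilbert spaces neither is needed, nor is the convexity of $G$ [6, 18, 23].

We show that both answers are negative in general, even on the unit ball of a uniformly smooth space (Theorems 4.5 and 4.6). In particular, the affirmative answer stated in the abstract of [14] cannot hold in that generality. We do not attempt to locate the gap there, and Theorem 4.1 gives a short independent counterexample. On the positive side, Theorem 3.3 identifies the exact condition on a uniformly smooth space under which bounded sequences of approximants converge on every closed domain. Theorem 3.4 derives an iterative method from it.

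## 2. Auxiliary inequalities

The two lemmas of this section are used in Section 4. Let $Z$ be a Hilbert space with inner product $(\cdot,\cdot)$, norm $|\cdot|$, and orthonormal basis $e,e',e_0,e_1,\dots$. Write $v_j=(v,e_j)$ and put

$$g=\sum_{j\ge0}2^{-j}e_j,\quad\sigma(v)=(v,g),\quad\Lambda v=\sum_{j\ge0}16^{-j}v_je_j,\quad q(v)=(\Lambda v,v)^{1/4}.\tag{2.1}$$

The first is an inequality of Carlson type [4].

**LEMMA 2.1.** *If $|v_j|\le c$ for all $j$, then $\sum_j2^{-j}|v_j|\le4\sqrt c\,q(v)$.*

*Proof.* We have $2^{-j}|v_j|\le\min\{2^{-j}c,\,2^jq(v)^2\}$. These minima do not exceed $\sqrt c\,q(v)$, and they split into two geometric progressions with ratios $2$ and $1/2$. □

The second says that the sign of $\sigma$ can be imitated by a smooth function, with an error controlled by $q$.

**LEMMA 2.2.** *For each $\eta>0$, there is an odd $C^\infty$ function $h:\{|v|<2\}\to[-1,1]$ with bounded first and second derivatives such that, for some constant $C$ and all $v$ and $j$,*

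$$|(\nabla h(v),e_j)|\le C|v_j|,\tag{2.2}$$

$$\sigma(v)h(v)\ge|\sigma(v)|-2\eta q(v).\tag{2.3}$$

*Proof.* Fix $d>0$ with $4\sqrt{3d}\le\eta/2$. Choose two $C^\infty$ functions on $\mathbb R$:

- an even function $\theta$ with $0\le\theta\le1$, equal to $0$ for $|t|\le d$ and to $1$ for $|t|\ge2d$;
- an odd function $\psi$ with $0\le\psi(t)\le t$ for $t\ge0$, equal to $0$ for $|t|\le2d$ and to $t$ for $|t|\ge3d$.

Define

$$\pi_k(v)=\theta(v_k)\prod_{j<k}(1-\theta(v_j)),\qquad H(v)=\sum_{k\ge0}\sum_{j\ge k}2^{k-j}\pi_k(v)\psi(v_j).\tag{2.4}$$

The function $H$ is odd. A point of the ball $\{|v|<2\}$ has at most $16/d^2$ coordinates of modulus at least $d/2$. Within distance $d/2$ of this point, all indices in (2.4) may be restricted to those coordinates. Since $2^{k-j}\le1$, it follows that $H$ is $C^\infty$, with first and second derivatives bounded on the ball. Moreover, $\partial H/\partial v_j=0$ when $|v_j|<d$. Hence $H$ satisfies an estimate of the form (2.2).

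Suppose that $\sigma(v)>\eta q(v)$, so that $q(v)>0$. Since $|v_j-\psi(v_j)|\le\min\{3d,|v_j|\}$, Lemma 2.1 gives

$$\sum_j2^{-j}\psi(v_j)\ge\sigma(v)-4\sqrt{3d}\,q(v)\ge\tfrac12\eta q(v)>0.$$

In particular, $\theta(v_j)=1$ for some $j$, and so $\sum_k\pi_k(v)=1$. If $\pi_k(v)\ne0$, then $\psi(v_j)=0$ for all $j<k$. Also $|v_k|>d$, which implies $2^kq(v)\ge\sqrt d$. Therefore

$$H(v)=\Big(\sum_k2^k\pi_k(v)\Big)\Big(\sum_j2^{-j}\psi(v_j)\Big)\ge\tfrac12\eta\sqrt d.$$

Put $h=\chi\circ H$, where $\chi:\mathbb R\to[-1,1]$ is odd, $C^\infty$, and equal to $1$ on $[\frac12\eta\sqrt d,\infty)$. Then $h(v)=\operatorname{sign}\sigma(v)$ whenever $|\sigma(v)|>\eta q(v)$. For the remaining $v$, (2.3) follows from $|h|\le1$. □

## 3. Continuation methods for nonexpansive mappings

In this section $B$ is uniformly smooth.

*Definition 3.1.* The space $B$ has *property* (S) if, for each bounded sequence $\{x_n\}\subset B$ and each $w\in B$,

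$$\lim_{n\to\infty}\lim_{m\to\infty}\langle w,J(x_m-x_n)\rangle=0\tag{3.1}$$

whenever the iterated limit exists.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and write $\operatorname{Lim}=\lim_{n,\mathcal U}\lim_{m,\mathcal U}$. By a diagonal selection, the value of $\operatorname{Lim}$ on a bounded real array is an ordinary iterated limit along a subsequence. Thus (S) is equivalent to $\operatorname{Lim}\langle w,J(x_m-x_n)\rangle=0$ for all bounded $\{x_n\}$ and all $w$.

A space is *stable* if the two limits in $\lim_{n,\mathcal U}\lim_{m,\mathcal V}\|x_n+y_m\|$ can be interchanged, for all bounded sequences and all ultrafilters. Krivine and Maurey [13] proved that $L^p$ is stable for $1\le p<\infty$. Opial's condition [17] implies that $\liminf\|d_n\|\le\liminf\|d_n+w\|$ for all weakly null $\{d_n\}$ and all $w$.

**LEMMA 3.2.** *If $B$ is stable or satisfies Opial's condition, then it has property (S). In particular, so do all closed subspaces of $L^p$, $1<p<\infty$, including $\ell^p$ and $W^{m,p}$.*

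*Proof.* In a stable space, the function $\tau\mapsto\operatorname{Lim}\|x_m-x_n+\tau w\|^2$ is even. By (1.2), its derivative at $0$ is $2\operatorname{Lim}\langle w,J(x_m-x_n)\rangle$, which must therefore vanish.

Now assume Opial's condition, and let the iterated limit in (3.1) equal $c$. We may assume that $\{x_n\}$ converges weakly. Choose $m_n>n$ so that $d_n=x_{m_n}-x_n$ satisfies $\langle w,Jd_n\rangle\to c$. Since $\{d_n\}$ is weakly null, (1.2) gives $2\tau c+o(\tau)\ge0$ for both signs of $\tau$. Hence $c=0$. □

**THEOREM 3.3.** *For a uniformly smooth Banach space $B$, the following are equivalent:*

(i) *$B$ has property (S);*

(ii) *for every closed $G\subset B$, every nonexpansive $A:G\to B$, and every $u\in B$, each bounded sequence of approximants $\{x_{t_n}\}$ with $t_n\to1$ converges in norm to a fixed point of $A$;*

(iii) *for all $G$, $A$, and $u$ as in (ii), the existence of such a sequence implies that $A$ has a fixed point.*

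*Proof.* Assume (i). Write $x_n=x_{t_n}$ and $\lambda_n=(1-t_n)/t_n$, so that $x_n-Ax_n=-\lambda_n(x_n-u)\to0$. Nonexpansiveness gives

$$\langle(x-Ax)-(y-Ay),J(x-y)\rangle\ge0\quad\forall x,y\in G.\tag{3.2}$$

Hence $\lambda_n\langle x_n-u,J(x_m-x_n)\rangle\ge\lambda_m\langle x_m-u,J(x_m-x_n)\rangle$, and so

$$\liminf_{m\to\infty}\langle x_n-u,J(x_m-x_n)\rangle\ge0\quad\forall n.\tag{3.3}$$

We claim that $\{x_n\}$ is relatively compact. From any subsequence extract another, still denoted by $\{x_n\}$, such that $y_n=x_n-w$ is weakly null for some $w$ and $\|y_n\|\to r$. The function

$$\Phi(\alpha,\beta)=\operatorname{Lim}\tfrac12\|\alpha y_m-\beta y_n\|^2$$

is convex. By (1.2), its partial derivatives exist and can be computed under the limit sign. Both the norm and the convex function $y\mapsto\lim_{m,\mathcal U}\|y_m-y\|$ are weakly lower semicontinuous. Therefore, for all real $\alpha$ and $\beta$,

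$$\Phi(\alpha,1)\ge\tfrac12r^2,\qquad\Phi(1,\beta)\ge\tfrac12r^2=\Phi(1,0).\tag{3.4}$$

Property (S), applied to $w-u$, and (3.3) yield

$$\partial_\beta\Phi(1,1)=-\operatorname{Lim}\langle y_n,J(y_m-y_n)\rangle\le0.$$

By convexity, $\Phi(1,1)\le\Phi(1,0)$, so $\Phi(1,1)=\frac12r^2$. Now (3.4) forces both partial derivatives to vanish at $(1,1)$. Their sum is $\operatorname{Lim}\|y_m-y_n\|^2=r^2$. Thus $r=0$, which proves the claim.

Every cluster point of $\{x_n\}$ is a fixed point. If $x'$ and $x''$ are two of them, then (3.2) gives $\langle x_n-u,J(x_n-x'')\rangle\le0$, whence $\langle x'-u,J(x'-x'')\rangle\le0$. Adding the symmetric inequality, we get $x'=x''$. This proves (ii), which clearly implies (iii).

Suppose that (i) fails. After passing to a subsequence and possibly changing the sign of $w$, we have a bounded sequence with $\langle w,J(x_m-x_n)\rangle\ge c>0$ for all $m>n$. Its points are uniformly separated, so $G=\{x_n:n\ge1\}$ is closed. If $u$ is a sufficiently large multiple of $-w$, then

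$$\langle x_n-u,J(x_m-x_n)\rangle\ge1\quad(m>n).\tag{3.5}$$

For $0<\tau<1$, put $Ax_n=x_n+\tau^n(x_n-u)$. Given $m>n$, set $d=x_m-x_n$ and $z=x_n-u-\tau^{m-n}(x_m-u)$. By (1.1),

$$\|Ax_m-Ax_n\|^2=\|d-\tau^nz\|^2\le\|d\|^2-2\tau^n\langle z,J(d-\tau^nz)\rangle.$$

If $\tau$ is small, the last pairing is positive for all $m>n$, by (3.5) and the uniform continuity of $J$. Thus $A$ is nonexpansive. It has no fixed point, although $x_n$ is its approximant for $t_n=(1+\tau^n)^{-1}$. So (iii) fails. □

We now pass to an explicit method. Let $u\in\operatorname{int}G$, $d(y)=\operatorname{dist}(y,B\setminus G)$, and $A_ty=(1-t)u+tAy$. Start with $y_0=u$ and $t_0=0$. Let $t_{n+1}$ be the largest $t\in[t_n,(1+t_n)/2]$ such that

$$\|y_n-A_ty_n\|\le\tfrac12(1-t)^2d(y_n),\tag{3.6}$$

and let $t_{n+1}=t_n$ if there is no such $t$. Then put

$$y_{n+1}=(1-t_{n+1})u+t_{n+1}Ay_n.\tag{3.7}$$

Each step uses one value of $A$ and no retraction. Adaptive parameters that keep the iterates in the domain were used by Colao and Marino [5] for inward mappings in Hilbert spaces.

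**THEOREM 3.4.** *Let $B$ be uniformly smooth with property (S). Let $G\subset B$ be bounded and closed, not necessarily convex, and let a nonexpansive mapping $A:G\to B$ satisfy (1.5) at $u\in\operatorname{int}G$. Then*

(i) *$x_t$ converges in norm, as $t\to1$, to a fixed point $x^*$ of $A$;*

(ii) *the sequence (3.7) stays in $\operatorname{int}G$ and converges in norm to $x^*$.*

*Proof.* Part (i) follows from Proposition 1.3 and Theorem 3.3.

If $y_n\in\operatorname{int}G$ and (3.6) holds, then $A_t$ maps the closed ball of radius $\frac12(1-t)d(y_n)$ about $y_n$ into itself. This ball lies in $\operatorname{int}G$ and contains $x_t$. Condition (3.6) holds for $n=0$, $t=0$. At a step where no $t$ satisfies it, the parameter is unchanged and the previous invariant ball can be kept. By induction, the iteration is well defined and

$$\|y_n-x_{t_n}\|\le(1-t_n)\operatorname{diam}G.$$

It remains to show that $t_n\to1$. Suppose that $t_n\uparrow\tau<1$. Then

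$$\|y_{n+1}-x_\tau\|\le\tau\|y_n-x_\tau\|+(\tau-t_{n+1})\|Ay_n-u\|,$$

so $y_n\to x_\tau\in\operatorname{int}G$. By continuity, some fixed $t\in(\tau,(1+\tau)/2)$ satisfies (3.6) for all large $n$. This gives $t_{n+1}\ge t>\tau$ for large $n$, a contradiction. □

## 4. Counterexamples for nonexpansive mappings

We begin with a nonsmooth construction, which shows the mechanism in its simplest form. The use of a maximum norm to produce a nonconvex fixed point set goes back to DeMarr [7].

**THEOREM 4.1.** *Every infinite-dimensional Banach space $B$ has an equivalent norm for which some nonexpansive mapping of the closed unit ball into $B$ satisfies (1.5) at $u=0$ and has no fixed point.*

*Proof.* Write $B=\mathbb R\times Y\times\mathbb R$, and take a normalized basic sequence $\{w_j\}_{j\ge0}$ in $Y$. Define $v:[0,1)\to Y$ by $v(1-2^{-j})=w_j$ and affine interpolation. Then $\|v(t)\|\le1$ and $\inf_t\|v(t)\|>0$.

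The function $f(t)=(1-t)v(t)$ is $5$-Lipschitz. Extend it by $w_0$ for $t\le0$ and by $0$ for $t\ge1$. Let $\phi(x)$ be the distance from $x\in Y$ to $\{tv(t):\frac12\le t<1\}$, and note that $\phi(0)>0$. The mapping

$$A(y,x,r)=(1,\ x+f(y),\ \phi(x))\tag{4.1}$$

is nonexpansive for the norm $N(y,x,r)=5|y|+\max\{\|x\|,|r|\}$. The points $P(t)=(1,v(t),\phi(tv(t)))$ satisfy $N(P(t))\le6$ and $A(tP(t))=P(t)$.

Let $G$ be the closed absolutely convex hull of

$$\{\tfrac12(1+t)P(t):0\le t<1\}\ \cup\ \{(0,x,r):N(0,x,r)\le6\}.$$

It is the unit ball of an equivalent norm, which is at least $N/6$ everywhere and equals $N/6$ on $\{y=0\}$. Differences of values of $A$ lie in this hyperplane, so $A$ is nonexpansive for the new norm. The approximant $x_t=tP(t)$ has norm at most $2t/(1+t)<1$. Hence (1.5) holds.

A fixed point in $G$ would have the form $(1,x,r)$. Fix $j\ge1$ and approximate this point by convex combinations of the generating points and their negatives. Since the first coordinates tend to $1$, the total weight of the points $\frac12(1+t)P(t)$ with $t\ge1-2^{-j}$ tends to $1$. Thus $r=0$ and $x\in\overline{\operatorname{span}}\{w_i:i\ge j\}$. As $j$ is arbitrary, $x=0$. But $A(1,0,0)=(1,0,\phi(0))\ne(1,0,0)$. □

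*Remark 4.2.* For $B=\ell^2$, the new norm is a Hilbert norm on a subspace of codimension two. It therefore has normal structure: along a subsequence, the two remaining coordinates of a diametral sequence would converge, contradicting the parallelogram law in $Y$. So the ball has the fixed point property [10], and Theorem 4.1 already answers Kirk's question. According to the recent preprint [16], which we do not use, the ball has this property whenever $B$ is reflexive.

In (4.1), the coordinate $y$ records the position along the curve, and the corner of the norm at $y=0$ pays for the motion of $v$. In the smooth construction, these two roles are taken by the functional $\sigma$ and the function $h$ of Section 2.

Define $\gamma:[0,\infty)\to Z$ by

$$\gamma(2^{-j})=e_j+(-1)^je'\quad(j\ge0)\tag{4.2}$$

and affine interpolation, with $\gamma(0)=0$ and $\gamma(s)=\gamma(1)$ for $s\ge1$. Then $(\gamma(s),e)=0$, and $\sigma(\gamma(s))=s$ for $0<s\le1$. For $s>0$ other than the nodes,

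$$|\gamma(s)|\le\sqrt2,\qquad|\gamma'(s)|\le5/s,\qquad|\Lambda\gamma'(s)|\le80s^3.\tag{4.3}$$

Both $s^4\gamma(s)$ and $\Lambda\gamma(s)$ tend to $0$ as $s\to0$. Hence they are Lipschitz on bounded subintervals of $[0,\infty)$.

**LEMMA 4.3.** *For every sufficiently small $\varepsilon>0$, there exist a uniformly convex and uniformly smooth norm on $Z$ with*

$$(1-2\varepsilon)|v|^2\le\|v\|^2\le(1+2\varepsilon)|v|^2,\tag{4.4}$$

*a set $D=\{z:|z|\le3,\ |(z,e)|\le\delta\}$ with $\delta>0$, a point $u\in Z$, and a nonexpansive mapping $T:D\to Z$ such that*

(i) *for some $\omega_0>0$, we have $T\gamma(s)-u=(1+\omega_0s^4)(\gamma(s)-u)$ for all $0<s\le1$;*

(ii) *$T0=0$, and all fixed points of $T$ lie in $\operatorname{span}\{e,e'\}$.*

*Proof.* *The norm.* Take $h$ from Lemma 2.2 with $\eta=1/4800$, and put

$$\Theta(v)=(v,e)\,|v|\,h(v/|v|),\qquad\Theta(0)=0.$$

This function is even and homogeneous of degree two, and its second derivative is bounded on $Z\setminus\{0\}$. For $|v|=1$,

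$$\nabla\Theta(v)=h(v)e+(v,e)R(v),\qquad R(v)=\nabla h(v)+\big(h(v)-(\nabla h(v),v)\big)v.$$

Using (2.2), fix $C_1\ge1$ such that $\nabla\Theta$ is $C_1$-Lipschitz on $Z$ and, for $|v|=1$,

$$|R(v)|\le C_1,\qquad|R(v)_j|\le C_1|v_j|\quad(j\ge0).\tag{4.5}$$

Now choose the remaining positive constants in the following order:

$$K=5(960C_1)^2,\qquad\varepsilon\le\frac1{10KC_1},\qquad M=\frac{60}\varepsilon,\qquad\delta=\min\Big\{\frac1K,\frac1{1200M}\Big\}.\tag{4.6}$$

Set $\|v\|^2=|v|^2+2\varepsilon\Theta(v)$. This function is even, homogeneous of degree two, and strongly convex, and its gradient is Lipschitz. It therefore defines a uniformly convex and uniformly smooth norm, and (4.4) holds. The duality mapping is $Jv=v+\varepsilon\nabla\Theta(v)$, which is $2$-Lipschitz for $|\cdot|$.

*The mapping.* Let $u=Me$. For $z\in D$, write $s=\max\{\sigma(z),0\}$ and $a=(z,e)$, so that $s\le4$ and $|a|\le\delta$. Define

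$$F(z)=s^4(u-\gamma(s))+(s^4I+\Lambda)(z-\gamma(s))+Ks^4ae-4Ms^3ag.\tag{4.7}$$

This mapping is Lipschitz on $D$. We will show that $T=I-\omega_0F$ is nonexpansive for small $\omega_0>0$.

Let $z$ move along a segment in $D$ with velocity $v$, where $|v|=1$. Abbreviate

$$\xi=\sigma(v),\qquad\alpha=(v,e),\qquad q=q(v),\qquad E=s^4+q^4.$$

Almost everywhere on the segment, the derivative of $F$ is

$$\dot F=4Ms^3(\xi e-\alpha g)+(s^4I+\Lambda)v+Ks^4\alpha e-12Ms^2a\xi g+\xi W,\tag{4.8}$$

where

$$W=4s^3(z-2\gamma(s)+Kae)-(2s^4I+\Lambda)\gamma'(s).$$

The term $\xi W$ is read as zero if $\xi=0$ or $s=0$. By (4.3) and (4.6), $|W|\le(28+10+80)s^3=118s^3$.

Lemma 2.1 and (4.5) give

$$|\xi|\le4q,\qquad|\sigma(R(v))|\le4C_1q,\qquad|(\Lambda v,R(v))|\le C_1q^4.\tag{4.9}$$

We pair the five terms of (4.8) with $Jv=v+\varepsilon h(v)e+\varepsilon\alpha R(v)$. In the first term, $(\xi e-\alpha g,v)=0$ and $4M\varepsilon=240$. Hence (2.3) and (4.9) yield

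$$\big(4Ms^3(\xi e-\alpha g),Jv\big)\ge240s^3\big(|\xi|-2\eta q-8C_1|\alpha|q\big).$$

For the other four, we use (4.4), (4.9), $|\sigma(Jv)|\le5q$, and $|Jv|\le2$:

$$\begin{aligned}
((s^4I+\Lambda)v,Jv)&\ge(1-2\varepsilon)s^4+(1-\varepsilon C_1)q^4\ge\tfrac12E,\\
(Ks^4\alpha e,Jv)&\ge Ks^4\alpha^2-K\varepsilon C_1s^4,\\
|(12Ms^2a\xi g,Jv)|&\le240M\delta s^2q^2,\\
|(\xi W,Jv)|&\le236s^3|\xi|.
\end{aligned}$$

The last of these is absorbed by $240s^3|\xi|$. Since $s^3q\le E$ and $s^2q^2\le E/2$, each of the quantities

$$480\eta s^3q,\qquad K\varepsilon C_1s^4,\qquad240M\delta s^2q^2$$

is at most $E/10$. Finally,

$$1920C_1s^3|\alpha|q\le Ks^4\alpha^2+\frac{(960C_1)^2}Ks^2q^2\le Ks^4\alpha^2+\frac E{10}.$$

Adding up, we obtain

$$(\dot F,Jv)\ge E/10.\tag{4.10}$$

We have $|\Lambda v|\le q^2$, and all other terms of (4.8) are $O(s^2)$. Thus $|\dot F|^2\le C_2E$, with $C_2$ independent of $z$ and $v$. For $\omega_0=1/(20C_2)$, inequality (1.1) gives

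$$\|v-\omega_0\dot F\|^2\le\|v\|^2-2\omega_0(\dot F,Jv)+4\omega_0^2|\dot F|^2\le\|v\|^2.$$

Integration along segments shows that $T$ is nonexpansive.

Part (i) holds because $F(\gamma(s))=s^4(u-\gamma(s))$ for $0<s\le1$. Clearly $F(0)=0$. If $F(z)=0$ and $z\ne0$, then integrating (4.10) over $[0,z]$ gives $q(z/|z|)=0$. This proves (ii). □

The point $u$ of Lemma 4.3 lies outside $D$, and only the final part of the curve of approximants is available. The next lemma completes the curve and replaces the domain by a ball, at the cost of one more dimension.

**LEMMA 4.4.** *Let $X$ be uniformly smooth, let $D$ be a bounded, closed, convex, symmetric neighborhood of $0$ in $X$, and let $T:D\to X$ be nonexpansive. Suppose that $u\in X$ and that, for all small $\lambda>0$, there is $z(\lambda)\in\frac12D$ with*

$$Tz(\lambda)-u=(1+\lambda)(z(\lambda)-u).\tag{4.11}$$

*Let $0<\varepsilon<1$, and put $N_2(y,z)=(y^2+\|z\|^2)^{1/2}$ on $B=\mathbb R\times X$. Then there is a uniformly smooth norm $N$ with $N_2\le N\le(1+\varepsilon)N_2$, which is uniformly convex if $X$ is. For this norm, there are a closed ball $G\ni0$ and a nonexpansive mapping $A:G\to B$ such that*

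(i) *the approximants $x_t$ anchored at the center of $G$ exist for all $t\in(0,1)$ and lie in a smaller concentric ball;*

(ii) *for some $\omega>0$ and all $t$ near $1$, the $X$-component of $x_t$ is $z((1-t)/(t\omega))$;*

(iii) *the fixed points of $A$ are the points $(0,z)\in G$ with $z\in D$ and $Tz=z$.*

*Proof.* Let $|\cdot|_D$ be the norm with unit ball $D$. Choose $b>0$ with $32b|z|_D\le\varepsilon\|z\|$ for all $z$. Choose $\lambda_0>0$ so that $z(\lambda)$ is defined on $(0,\lambda_0]$ and $8\lambda_0|u|_D\le1$. The number $L\ge4b$ below is sufficiently large in terms of these data. Put

$$U=(L,u),\qquad\omega=\frac{4b}{\lambda_0L}\le1.$$

*The ball.* Let

$$N_1(y,z)=|y|+16b\,|z-yu/L|_D,\qquad N_0=\max\{N_1,N_2\}.$$

For large $L$, we have $N_0\le(1+\varepsilon)N_2$. Also $N_0(0,z)=\|z\|$.

For $0<\mu<1$, let $N'$ be the norm with dual $(1-\mu)N_0^*+\mu N_2^*$, and let $N=(1-\mu)N'+\mu N_2$. By the facts recalled in Section 1, $N$ is uniformly smooth, and it is uniformly convex if $X$ is. Moreover,

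$$N_2\le N\le N_0\le\frac{1+\mu}{1-\mu}N,\qquad N(0,z)=\|z\|.\tag{4.12}$$

Let $G$ be the $N$-ball of radius $L+10b$ about $U$. With $\mu$ small enough, every $(y,z)\in G$ satisfies

$$N_1((y,z)-U)=|L-y|+16b\,|z-yu/L|_D\le L+12b.\tag{4.13}$$

If also $y\le2b$, then $|y|\le12b$ and $|z-yu/L|_D\le7/8$. For large $L$, this implies $z\in D$.

*The mapping.* For $0<y<L$, put

$$\lambda(y)=\frac y{(L-y)\omega}=\frac{\lambda_0}{4b}\cdot\frac y{1-y/L}.$$

On $[b,2b]$, this function takes values in $[\lambda_0/4,\lambda_0]$ and is $(\lambda_0/b)$-Lipschitz. On this interval define

$$\kappa(y)=(y-b)/b,\qquad c(y)=Tz(\lambda(y)),$$

and extend both functions continuously by constants. By (1.4), $c$ has a Lipschitz constant independent of $L$. For $(y,z)\in G$, let

$$V(y,z)=(1-\kappa(y)^2)Tz+\kappa(y)^2c(y),\qquad A(y,z)=\big(0,\ (1-\omega)z+\omega V(y,z)\big).\tag{4.14}$$

The term containing $Tz$ is omitted for $y\ge2b$, where $\kappa=1$. Part (iii) is immediate.

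Since $G$ is convex, it suffices to check nonexpansiveness on each side of the hyperplane $y=2b$. On the side $y\ge2b$, it follows from (4.12). Let $y'\le y\le2b$ and $z,z'\in D$, and write $k=\kappa(y)$, $k'=\kappa(y')$. Then $k'\le k$ and

$$V(y,z')-V(y',z')=(k^2-k'^2)(c(y)-Tz')+k'^2(c(y)-c(y')).$$

The norm of this vector is at most $Ck|y-y'|$, with $C$ independent of $L$. Therefore

$$N(A(y,z)-A(y',z'))\le(1-\omega k^2)\|z-z'\|+\omega Ck|y-y'|.$$

For large $L$, we have $\omega C^2\le1$, and hence $(1-\omega k^2)^2+\omega^2C^2k^2\le1$. By the Cauchy–Schwarz inequality, the right-hand side is at most $N_2(y-y',z-z')$. Thus $A$ is nonexpansive.

*The approximants.* The equation $(y,z)=(1-t)U+tA(y,z)$ is equivalent to

$$y=(1-t)L,\qquad V(y,z)-u=(1+\lambda(y))(z-u).$$

For $0<y\le2b$, it is solved by $\zeta(y)=z(\lambda(y))$. For $2b\le y<L$, it is solved by

$$\zeta(y)=u+\frac{1+\lambda(2b)}{1+\lambda(y)}(\zeta(2b)-u).$$

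In both cases $\zeta(y)$ is a convex combination of $u$ and a point of $\frac12D$. The weight of $u$ is at most

$$\frac{\lambda(y)}{1+\lambda(y)}\le\frac y{L\omega}=\frac{\lambda_0y}{4b}.$$

Consequently, for large $L$,

$$N_1((y,\zeta(y))-U)\le L-y+8b+y\Big(4\lambda_0+\frac{16b}L\Big)|u|_D\le L+8b.$$

Since $\|\zeta(y)-u\|$ is bounded independently of $L$, the same bound holds for $N_2$ when $L$ is large. In view of (4.12), this proves (i) and (ii). Likewise $N_0(U)\le L+8b$, so $0\in G$. □

We can now prove the main results.

**THEOREM 4.5.** *For every $\epsilon>0$, there is a uniformly smooth norm on $\ell^2$ with $\|x\|_{\ell^2}\le\|x\|\le(1+\epsilon)\|x\|_{\ell^2}$, and a nonexpansive mapping $A$ of its closed unit ball into $\ell^2$, such that*

(i) *$Ax\ne\mu x$ whenever $\|x\|=1$ and $\mu>1$;*

(ii) *$A$ has no fixed point.*

*Proof.* Take $T$, $D$, and $u$ from Lemma 4.3 with a small $\varepsilon$, and let $\Gamma=\gamma((0,1])$. By Lemma 4.3(ii), (4.2), and (4.4), the distance in the new norm satisfies

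$$\operatorname{dist}(z,\Gamma)\ge\sqrt{(1-2\varepsilon)/2}\ge\tfrac12\quad\text{whenever }Tz=z.\tag{4.15}$$

Give $X=Z\times\mathbb R$ the norm whose unit ball is the sum of the unit ball of $(Z,\|\cdot\|)\oplus_2\mathbb R$ and the segment $\{0\}\times[-\varepsilon,\varepsilon]$. Its dual is a uniformly convex norm plus a seminorm, so $X$ is uniformly smooth. Moreover,

$$\|z\|\le\|(z,r)\|_X\le\max\{\|z\|,|r|/\varepsilon\}.$$

It follows that

$$T_1(z,r)=(Tz,\ \varepsilon\operatorname{dist}(z,\Gamma))$$

is nonexpansive on $D_1=D\times[-\varepsilon/4,\varepsilon/4]$. By (4.15), it has no fixed point there.

The points $(\gamma(s),0)\in\frac12D_1$ satisfy (4.11) for $T_1$, with anchor $(u,0)$ and $\lambda=\omega_0s^4$. Lemma 4.4 and Proposition 1.3 now give a nonexpansive mapping on a ball that satisfies (1.5) at the center and has no fixed point.

The resulting norm on $\mathbb R\times Z\times\mathbb R$ is equivalent to the Hilbert norm, with constants tending to $1$ as $\varepsilon\to0$. It remains to rescale the norm and to carry the ball onto the unit ball by a translation and a dilation. □

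**THEOREM 4.6.** *For every $\epsilon>0$, there is a uniformly convex and uniformly smooth norm on $\ell^2$ with $\|x\|_{\ell^2}\le\|x\|\le(1+\epsilon)\|x\|_{\ell^2}$, and a nonexpansive mapping $A$ of its closed unit ball into $\ell^2$, such that*

(i) *$A$ has a fixed point and satisfies (1.5) at $u=0$;*

(ii) *the approximants $x_t=tAx_t$, $0<t<1$, stay at a positive distance from the unit sphere and from the fixed point set;*

(iii) *$x_t$ does not converge weakly as $t\to1$.*

*Proof.* Apply Lemma 4.4 directly to the mapping $T$ of Lemma 4.3. Since $T0=0$, the resulting mapping has a fixed point. Its approximants lie in a smaller concentric ball, so (1.5) holds at the center.

For $t$ near $1$, the $Z$-component of $x_t$ is $\gamma(s)$, where $s$ decreases continuously to $0$ as $t\to1$. By (4.15), these points are at distance at least $\frac12$ from all fixed points. For the remaining $t$, the first coordinate $(1-t)L$ of $x_t$ is bounded away from zero, while that of every fixed point is zero. Since $(\gamma(2^{-j}),e')=(-1)^j$, there is no weak limit. Normalize as in Theorem 4.5. □

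Thus Reich's theorem [20] does not extend to nonself-mappings when inwardness is weakened to (1.5). The same example shows that the domain in the Leray–Schauder principle for uniformly convex spaces cannot be allowed to be nonconvex, in contrast with the Hilbert space case [18].

**COROLLARY 4.7.** *In the space of Theorem 4.6, there are a bounded connected open set $\Omega\ni0$ and a nonexpansive mapping $A:\overline\Omega\to\ell^2$ without fixed points such that $Ax\ne\mu x$ for all $x\in\partial\Omega$ and $\mu>1$.*

*Proof.* Restrict the mapping of Theorem 4.6 to the closure of a sufficiently thin uniform neighborhood $\Omega$ of its curve of approximants. Every solution of $Ax=\mu x$ with $\mu>1$ lies on this curve. □

*Remark 4.8.* By Theorem 3.4 and Lemma 3.2, none of these three examples can occur in $L^p$, $1<p<\infty$, or in a uniformly smooth space with Opial's condition. The necessity of (S) in Theorem 3.3 is proved with a discrete domain. We do not know whether every uniformly smooth space without (S) admits a bounded divergent curve of approximants on a convex domain.
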